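# The Complete Distribution of Cross-Validation Accuracy for Nearest Neighbor Classifiers in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete cross-validation computes the mean accuracy of a nearest neighbor classifier over all test/train splits of $N$ items. We show that the whole distribution of this accuracy can be approximated without random trials. Suppose that the items are distinct points in a Euclidean space of fixed dimension, the number of neighbors is fixed, and each part of the split holds at least a fixed fraction of the data. We give a deterministic algorithm that finds the distribution, for subsampling or k-fold cross-validation, within total variation $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$. Nothing is assumed about the labels or the origin of the data. If the number of errors has variance of order $N$, we also obtain tail probabilities with *relative* error $\varepsilon$, for deviations up to a small constant times $N$, where they are exponentially small. Exact computation is #P-hard, even for one neighbor, two classes and four dimensions. The degree of our polynomial is large and depends on the fixed parameters.

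## 1. Introduction

An accuracy reported from subsampling or k-fold cross-validation depends on how the dataset $S$ happened to be split. Mullin and Sukthankar (2000) showed that, for nearest neighbor classifiers, its average over all splits can be found exactly by counting, for each item, the splits that classify it correctly. They left open the calculation of higher-order statistics, which they wanted for confidence intervals, and the extension to hypothesis tests.

Similar counting gives exact bootstrap and leave-$p$-out formulae (Steele, 2009; Celisse & Mary-Huard, 2018) and exact data values (Jia et al., 2019), although weighted votes can make it #P-hard (Zhang et al., 2026). All of these quantities are sums over test items. A quantile or a tail probability depends on all test items jointly. Normal approximations for nearest neighbor statistics (Chatterjee, 2008) have an error that further computation cannot reduce. Repeated trials give only probabilistic guarantees, and need about $1/p$ trials to see an event of probability $p$.

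This paper treats the full distribution over splits. For fixed dimension, a fixed number of neighbors and parts of size proportional to $N$, we prove three results.

- The distribution has a deterministic fully polynomial additive approximation scheme on every dataset of distinct points (Theorem 1).
- For bounded integer losses with variance of order $N$, tails have such a scheme with relative error, up to deviations of a small constant times $N$ (Theorem 2).
- Exact computation is #P-hard. Under the randomized exponential time hypothesis, the dependence on $1/\varepsilon$ cannot be subpolynomial (Theorem 3).

The closest algorithms are those of Jain et al. (2022), who combine Fourier inversion with the zero-free method (Barvinok, 2016) to count independent sets and matchings of a given size. They rely on a local central limit theorem, which makes high frequencies negligible. An arbitrary dataset need not obey one: the error count may have small variance, or may almost always be even. Nor is it a polynomial of bounded degree in the split, as De and Servedio (2014) require, because an item's nearest training neighbor can lie arbitrarily far down its list.

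We prove that at every frequency, either the characteristic function is negligible, or the quantity being averaged can be rewritten as a product whose factors are close to 1 on average, with logarithmically many exceptions. Gopalan et al. (2018) use a dichotomy of this kind for independent summands. We evaluate the product by an expansion that tolerates unbounded neighbor lists. It leaves overlapping factors unexpanded, in the spirit of sparse-tree arguments for the local lemma and its counting versions (Alon, 1991; Moitra, 2019). The induction on ratios follows Dobrushin (1996), and its truncation follows Weitz (2006).

Section 2 develops the algorithm and analyzes its complexity. Section 3 treats tail probabilities, Section 4 proves hardness, and Section 5 lists open questions.

## 2. Distribution of Empirical Accuracy

We use the following terms.

| Term | Meaning |
|---|---|
| Split $\sigma$ | An assignment of one of $k\ge2$ *colors* (test/train, or a fold number) to each item of $S$ |
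| Permissible split | One with a prescribed number of items of each color in each stratum; without stratification, $S$ is the only stratum |
| $\Pr^*$ | The uniform law on permissible splits |
| $\Pr$, $E$ | Independent colors, drawn with the prescribed proportions of each stratum |
| Scan $x$ | A polynomial-time procedure that reads colors along its own fixed ordering of $S$, stops after $\tau_x\ge1$ items, and returns an integer $f_x\in[-b,b]$ |
| $P_x(j)$ | The first $j$ items in the ordering of $x$, called a *prefix* |
| $F$ | The total score $\sum_x f_x$ |

Conditioning $\Pr$ on permissibility gives $\Pr^*$. We make three assumptions, with constants $\beta,a>0$ and $\gamma\ge1$.

**(A1) Balance.** Every prescribed number is at least $\beta N$. Hence all color probabilities lie in $[\beta,1-\beta]$.

**(A2) Covering.** For every $U\subseteq S$ and $0<s\le1$, at most $\gamma|U|/s$ scans have a nonempty prefix $P$ with $|P\cap U|\ge s|P|$.

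**(A3) Stopping.** Fix the colors of any set of items and call the other items free. For $j\ge1/a$, the probability that a given scan continues after reading $j$ free items is at most $e^{-aj}$.

Taking $U=S$ in (A2) shows that there are at most $\gamma N$ scans. Taking $U=\{v\}$ gives

$$|\{x: v\in P_x(j)\}|\le\gamma j. \tag{1}$$

**Theorem 1.** *Under (A1)–(A3), for every $0<\varepsilon<1$ a deterministic algorithm computes numbers $p_m$ with*
$$\sum_m|p_m-\Pr{}^*(F=m)|\le\varepsilon$$
*in time $(Nb/\varepsilon)^{O(1)}$.*

Implied constants depend only on $\beta,\gamma,a$ and the cost of running a scan. Bounded $N$ is handled by enumeration, so we assume that $N$ is large.

### 2.1 Classifiers Covered

Give each item $x$ a scan that lists $x$ first and the other items by decreasing similarity. If the color of $x$ is not tested, the scan returns 0. Otherwise it continues until it has met $K$ items of other colors, and returns the loss of the prediction made from them. It returns 0 if the list runs out. Testing one of two colors gives subsampling, and testing all $k$ colors gives k-fold cross-validation. The prediction may use weighted votes or rank scoring, with any integer loss and any label set.

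If this scan continues after $j$ free items, then all but at most $K-1$ of them share a color. This has probability at most $kj^K(1-\beta)^{j-K}$, so (A3) holds. Assumption (A2) follows from Besicovitch's covering argument.

**Lemma 1.** *For distinct points of $\mathbb R^d$ ordered by Euclidean distance, with arbitrary tie-breaking, (A2) holds with $\gamma=3^d+1$.*

*Proof.* For each qualifying $x$, choose a qualifying prefix $P_x$ and let $r_x$ be its radius. Go through these items by decreasing radius, selecting $x$ unless it lies in an already selected prefix. The selected prefixes cover all qualifying items.

If $x$ is selected before $y$, then $|x-y|\ge r_x\ge r_y$. So $x$ and $y$ subtend an angle of at least $60^\circ$ at any other point of $P_x\cap P_y$. By a volume bound, at most $3^d$ directions are this well separated, so each item lies in at most $\gamma$ selected prefixes. Summing over these prefixes gives $\sum|P_x|\le s^{-1}\sum|P_x\cap U|\le\gamma|U|/s$. ∎

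Two other uses fit the same assumptions. The *difference* between two classifiers on the same split, even with different metrics, uses two scans per item and adds their covering constants. The permutation law of the nearest neighbor two-sample statistic (Schilling, 1986) arises when colors are class labels and each scan reads $K+1$ items.

### 2.2 Reduction to a Generating Function

Let $n$ list the counts of colors $1,\dots,k-1$ in each stratum, and let $n^*=En$ be its prescribed value. Put $Y=(F,n)\in\mathbb Z^q$, where $q=O(1)$, and $M(z)=Ee^{z\cdot Y}$. Fix an integer $L$ that is sufficiently large in terms of $\beta,\gamma,a$, and set

$$\Delta=L^3,\qquad \mu=\Delta^{-4},\qquad \lambda_*=\frac{\mu^{100}}{2b\gamma L+2}.$$

Throughout, $z=\lambda+i\theta$ with $\lambda,\theta\in\mathbb R^q$ and $\|\lambda\|_\infty\le\lambda_*$.

**Proposition 1.** *For every such $z$, one can compute $M(z)$ within $\varepsilon M(\lambda)$ deterministically in time $(Nb/\varepsilon)^{O(1)}$.*

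This implies Theorem 1. Since $Y$ lies in a box of side $O(bN)$, discrete Fourier inversion over polynomially many $\theta$ gives

$$\Pr(Y=y)\ \text{ within }\ \varepsilon M(\lambda)e^{-\lambda\cdot y}\quad\text{for every } y. \tag{2}$$

Take $\lambda=0$ and divide by the explicit probability $\Pr(n=n^*)$, which is $\Theta(N^{-(q-1)/2})$ by Stirling's formula. Reducing $\varepsilon$ by a polynomial factor gives the theorem.

To prove the proposition, we separate short and long scans. Let $f_x^\ell=f_x\mathbf 1[\tau_x\le\ell]$, which depends only on $P_x(\ell)$, and let $Y^L=(\sum_xf_x^L,\,n)$. Let $D_v$ be the union of $\{v\}$ and all prefixes $P_x(L)$ that contain $v$. Then $w\in D_v$ iff $v\in D_w$, and $|D_v|\le\Delta$ by (1). Recoloring $v$ changes $Y^L$ by a vector that depends only on colors in $D_v$ and has $\ell_1$ norm at most $2b\gamma L+2$.

Number the items $1,\dots,N$ and fix a *reference split* $\sigma^\circ$, which need not be permissible. Let $\sigma^{(v)}$ agree with $\sigma$ on the first $v$ items and with $\sigma^\circ$ on the rest. Define

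$$h_v=\exp\big(z\cdot[Y^L(\sigma^{(v)})-Y^L(\sigma^{(v-1)})]\big),\qquad g_x^\ell=\exp\big(z_1(f_x^\ell-f_x^L)\big)\quad(L\le\ell\le N).$$

By telescoping,

$$e^{z\cdot Y}=c_z\prod_vh_v\prod_xg_x^N,\qquad c_z=e^{z\cdot Y^L(\sigma^\circ)}. \tag{3}$$

Every $h_v$ and $g_x^\ell$ has modulus between $e^{-\mu^{100}}$ and $e^{\mu^{100}}$. We call $h_v$ a *short factor*, with *scope* $D_v$. We call $g_x^\ell$ a *long factor* of *level* $\ell$. Its scope is $P_x(\ell)$ if $\ell>L$, while $g_x^L=1$ has empty scope.

A *system* $\mathcal A$ consists of some of the short factors and one long factor per scan. Write $\Pi(\mathcal A)$ for their product and $Z(\mathcal A)=E\,\Pi(\mathcal A)$. For $W\subseteq S$, the system $\mathcal A-W$ is obtained by deleting the short factors whose scopes meet $W$, and lowering each level just enough that the scope avoids $W$.

A system is *$\kappa$-small* if $E|h_v-1|^4\le\kappa^{17}$ for each of its short factors. We use only $\kappa=\mu$ and $\kappa=\mu^{19}$. Smallness passes to $\mathcal A-W$. If $\|z\|_\infty\le\lambda_*$, then the full system $\mathcal A_z$ in (3) is $\mu^{19}$-small for every reference split.

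### 2.3 Detaching a Set of Items

Let $\mathcal A$ be $\kappa$-small and $D\subseteq S$. The following experiment removes the dependence of $\mathcal A$ on $D$. Its coins are independent of the colors. They serve only to organize a sum, which the algorithm will enumerate. All processing orders are fixed in advance.

Start with a weight $\omega=1$ and a set $U=\emptyset$. To *clear* an item $v$, process each factor $g$ whose current scope contains $v$, using these quantities:

| Factor $g$ | Replacement $g'$ | Set $B$ | $B$ is *crowded* if | Heads probability $\pi$ |
|---|---|---|---|---|
| $h_w$ | $1$ | $D_w$ | it meets $U$ | $\kappa^4$ |
| $g_x^\ell$, with $v$ in position $j$ | $g_x^{\ell'}$, where $\ell'=\max(L,j-1)$ | $P_x(\ell')$ | more than half of it lies in $U$ | $e^{-a\ell'/16}$ |

If $B$ is crowded, *extract* $g$ from the system and multiply $\omega$ by $g$. Otherwise toss the coin.

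- On tails, replace $g$ by $g'$ and multiply $\omega$ by $1/(1-\pi)$.
- On heads, extract $g$, multiply $\omega$ by $(g-g')/\pi$, and add $B$ to $U$.

Clearing reads no colors. The experiment first clears all of $D$. It then evaluates the extracted factors one at a time, reading all of $D_w$ for a short factor and running the entire scan for a long one. Each item is cleared *before* its color is read, and this may extract further factors. The experiment ends when all extracted factors have been evaluated.

Let $R$ be the set of items read and $W=D\cup R$. An *outcome* consists of the coins and the colors read, and it determines $\omega$ and $W$. The final system is $\mathcal A-W$. This holds for extracted scans too, because their first item is read.

For fixed $\sigma$, each step preserves the coin average of $\omega$ times the product of the current system. Hence

$$\Pi(\mathcal A)=E_{\rm coins}[\omega\,\Pi(\mathcal A-W)]\quad\text{for every }\sigma. \tag{4}$$

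Given the outcome, the unread colors keep their independent laws. From now on $E$ includes the coins. For any function $\varphi$ of the colors in $D$, it follows that

$$E[\varphi\,\Pi(\mathcal A)]=E[\varphi\,\omega\,Z(\mathcal A-W)]. \tag{5}$$

By (1), the heads probabilities met while clearing one item sum to at most

$$\Delta\kappa^4+\sum_{j\ge L}\gamma(j+1)e^{-aj/16}\le\kappa^3, \tag{6}$$

because $\kappa$ is a fixed negative power of $L$. So the tails multipliers have product at most $e^{\kappa|W|}$.

**Lemma 2.** *The experiment satisfies $\|\omega\,e^{5\mu|R|}\|_2\le e^{\kappa|D|}$.*

*Proof.* Let $u$ be the sum of $|B|$ over all heads, so that $u\ge|U|$.

*The heads.* Let $X$ be the product, over all heads, of $e^{|B|/\Delta}\xi/\pi$. Here $\xi=|h_w-1|$ for a short factor and $\xi=3\cdot\mathbf 1[\tau_x>\ell']$ for a long one. In both cases $\xi\ge|g-g'|$, and $\xi$ depends only on colors in $B$.

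Use the filtration that contains the coins, the colors read, and also the colors in the current $U$. At a head, $B$ lies in a current scope, so none of its items has been read. The colors of $B\setminus U$ are therefore fresh. They make up all of $B$ for a short factor and at least half of $B$ for a long one. By smallness and (A3), respectively, the new factor of $X$ has conditional fourth moment at most

$$e^4\kappa^{17}\kappa^{-16}\le1\qquad\text{or}\qquad 81\,e^{4\ell'/\Delta}\,e^{a\ell'/4}\,e^{-a\ell'/2}\le1.$$

Thus $EX^4\le1$.

*The items read.* Every extracted short factor has a scope that meets the final $U$, so there are at most $\Delta u$ of them. Every extracted scan has a prefix that lies mostly in $U$, so their number $s$ is at most $2\gamma u$ by (A2). If $r$ items are first read by these scans, then $|R|\le\Delta^2u+r$.

Now use the filtration of the coins and the colors read, without those in $U$. By (A3), the number $r_i$ of new items read by the $i$th scan satisfies $E[e^{ar_i/2}\mid\text{past}]\le e^A$, where $A$ depends only on $a$. Hence $Q=e^{ar/2-As}$ has $EQ\le1$.

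*Combination.* Each crowded factor has modulus at most $e^\kappa$, and $\kappa\le\mu$. Therefore

$$|\omega|e^{5\mu|R|}\le X\exp\Big(\kappa|D|-\frac u\Delta+\kappa(\Delta+2\gamma)u+6\mu(\Delta^2u+r)\Big).$$

Substitute $r=(2/a)(\log Q+As)$ and $s\le2\gamma u$. The positive coefficients of $u$ total at most $7\Delta^{-2}$ for large $L$, so the term $-u/\Delta$ absorbs them. The right side is thus at most $e^{\kappa|D|}XQ^{12\mu/a}$. Since $48\mu/a\le1$, the inequalities of Cauchy–Schwarz and Jensen finish the proof. ∎

#### 2.3.1 Complexity Analysis

If $\omega\ne0$, every long head has $\tau_x>\ell'$, and so $U\subseteq R$. Each set added to $U$ is at least half new. An outcome with $U\subseteq R$ therefore has $u\le2|R|$ and at most $|R|$ heads. Its probability is at least

$$\beta^{|R|}\kappa^{4|R|}e^{-au/16}e^{-\kappa|W|}=e^{-O(|R|+|D|)}.$$

Consequently there are at most $e^{O(t+|D|)}$ such outcomes with $|R|\le t$. The tree of outcomes has polynomial depth. Exploring it, and abandoning every node whose probability falls below this bound, lists them in time $e^{O(t+|D|)}N^{O(1)}$.

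### 2.4 Evaluating Small Systems

**Lemma 3.** *If $\mathcal A$ is $\kappa$-small, then $Z(\mathcal A-V)\ne0$ for every $V\subseteq S$. For $v\notin V$, the ratio*
$$\rho(V,v)=\frac{Z(\mathcal A-V)}{Z(\mathcal A-(V\cup\{v\}))}$$
*satisfies $|\rho(V,v)-1|\le\kappa$. In particular, $|Z(\mathcal A-W)|\le e^{2\kappa|W|}|Z(\mathcal A)|$ for every $W$.*

*Proof.* We use downward induction on $V$, starting from $Z(\mathcal A-S)=1$. Run the experiment on $\mathcal A-V$ with $D=\{v\}$, and apply (5) with $\varphi=1$. The outcome with no heads contributes exactly $Z(\mathcal A-(V\cup\{v\}))$.

For any other outcome, list $R\setminus(V\cup\{v\})$ as $w_1,w_2,\dots$ and put $V_i=V\cup\{v,w_1,\dots,w_{i-1}\}$. Then

$$\rho(V,v)=1+E\Big[\omega\prod_i\rho(V_i,w_i)^{-1};\ \text{some head}\Big]. \tag{7}$$

By induction, the product has modulus at most $e^{2\kappa|R|}$. The first head must occur while $v$ is being cleared, which has probability at most $\kappa^3$ by (6). Lemma 2 gives

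$$E\big[|\omega|e^{5\mu|R|};\ \text{some head}\big]\le\kappa^{3/2}e^\kappa\le\kappa, \tag{8}$$

which closes the induction. ∎

#### 2.4.1 Complexity Analysis

Set $\rho_0=1$. For $t\ge1$, define $\rho_t$ by (7), keeping only outcomes with $r=|R|\le t$ and using $\rho_{t-r}$ inside the product. An outcome with a head has $r\ge1$, so the recursion terminates.

We claim that $|\rho_t-1|\le\kappa$ and $|\rho_t-\rho|\le\kappa e^{-\mu t}$. The first bound follows as in Lemma 3. For the second, induction bounds the error in the product for a kept outcome by

$$r\,e^{2\kappa(r+1)}\,\kappa e^{-\mu(t-r)}\le e^{5\mu r-\mu t}.$$

For a discarded outcome, the whole product is at most $e^{2\kappa r}\le e^{5\mu r-\mu t}$. Equation (8) now proves the claim.

By Section 2.3.1, a call with budget $t$ makes at most $e^{O(r)}$ calls with budget $t-r$. The total time is therefore $e^{O(t)}N^{O(1)}$. Each $Z(\mathcal A-V)$ is a product of at most $N$ ratios. Taking $t=O(\log(N/\varepsilon))$ computes it with relative error $\varepsilon$ in time $(N/\varepsilon)^{O(1)}$.

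### 2.5 Arbitrary Frequencies

We now prove Proposition 1. Let $E_v$ denote the average over the color of $v$ alone, and put

$$\psi_v=|E_ve^{i\theta\cdot Y^L}|,\qquad\delta=\mu^{18},\qquad J=\lceil4\Delta^2\delta^{-1}\log(1/\varepsilon)\rceil.$$

The function $\psi_v$ depends only on colors in $D_v$, so $E\psi_v$ is easy to compute. Call $v$ *pivotal* if $E\psi_v\le1-\delta$.

**Case 1: at least $J$ items are pivotal.** We show that the algorithm may return 0. Greedily choose a set $V$ of at least $J/\Delta^2$ pivotal items whose sets $D_v$ are disjoint. Let $D$ be the union of these sets, and let $\kappa=\mu^{19}$. The system $\mathcal A$ of all long factors in (3), with no short factors, is $\kappa$-small. By (4),

$$M(z)=E\big[\omega\,e^{z\cdot Y^L}\,\Pi(\mathcal A-W)\big].$$

Condition on an outcome. Let $V'$ consist of those $v\in V$ with $D_v\cap R=\emptyset$, so that $|V'|\ge|V|-|R|$.

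Average first over the colors of $V'$. The product $\Pi(\mathcal A-W)$ does not involve them. No summand of $Y^L$ involves two of them, so the effects of recoloring them add. Hence

$$|E_{V'}e^{z\cdot Y^L}|\le e^{\lambda\cdot Y^L}\prod_{v\in V'}(\psi_v+2\mu^{100}).$$

At most $\Delta|W|$ short factors of the positive system $\mathcal A_\lambda$ meet $W$, so

$$e^{\lambda\cdot Y^L}|\Pi(\mathcal A-W)|\le c_\lambda e^{\kappa|W|}\,\Pi(\mathcal A_\lambda-W).$$

The functions $\psi_v$ for $v\in V'$, together with $\Pi(\mathcal A_\lambda-W)$, depend on disjoint sets of unread colors. Their expectations therefore multiply. Lemma 3 gives $c_\lambda Z(\mathcal A_\lambda-W)\le e^{2\kappa|W|}M(\lambda)$. Averaging over outcomes and applying Lemma 2, we obtain

$$\frac{|M(z)|}{M(\lambda)}\le E\big[|\omega|\,e^{3\kappa|W|-\delta(|V|-|R|)/2}\big]\le e^{4\kappa\Delta|V|-\delta|V|/2}\le e^{-\delta|V|/4}\le\varepsilon.$$

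**Case 2: fewer than $J$ items are pivotal.** We choose the reference split so that all nonpivotal factors are close to 1 on average.

Suppose first that $\sigma^\circ$ is an independent draw from $\Pr$. Then $\sigma^{(v)}$ and $\sigma^{(v-1)}$ differ by an independent resampling of $v$. For nonpivotal $v$,

$$E\big|h_v/|h_v|-1\big|^2=2-2E\psi_v^2\le4\delta.$$

So $E|h_v-1|^4\le200\delta$, where the expectation is over both splits. By Markov's inequality, the event $E_\sigma|h_v-1|^4>\mu^{17}$ has probability at most $200\mu$ over $\sigma^\circ$. It depends only on the colors of $\sigma^\circ$ in $D_v$, and shares variables with at most $\Delta^2$ other such events.

We use the deterministic local lemma (Moser & Tardos, 2010, Theorem 1.4) in the following form. Consider events on independent finite-valued variables whose conditional probabilities are computable in polynomial time. Suppose that each has probability at most $p$ and shares variables with at most a constant number $d'$ of others, with $4p(d'+1)\le1$. Then an assignment avoiding all the events can be found in deterministic polynomial time.

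Since $\mu=\Delta^{-4}$, the lemma applies. For the resulting reference split, the system $\mathcal A$ of all long factors and all nonpivotal short factors is $\mu$-small. Let $\varphi$ be the product of the pivotal factors and $D$ the union of their scopes, so that $|D|\le\Delta J$. By (3) and (5),

$$M(z)=c_z\,E[\varphi\,\omega\,Z(\mathcal A-W)]. \tag{9}$$

We have $e^{-\mu J}\le|\varphi|\le e^{\mu J}$, and hence $|c_zZ(\mathcal A)|\le e^{\mu J}M(\lambda)$. In (9), keep the outcomes with $|R|\le t$, and compute each $Z(\mathcal A-W)$ with relative error $e^{-\mu t}$. By Lemmas 2 and 3, the total error is at most

$$2e^{-\mu t+2\mu J+3\mu|D|}M(\lambda).$$

This is below $\varepsilon M(\lambda)$ for some $t=O(J)$.

#### 2.5.1 Complexity Analysis

Equation (9) requires $e^{O(J)}$ outcomes. For each of them, averaging $\varphi$ takes at most $k^{|D|}=e^{O(J)}$ terms, and Section 2.4.1 supplies $Z(\mathcal A-W)$. Since $J=O(1+\log(1/\varepsilon))$, the total work is polynomial.

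Exact real arithmetic is not needed. The tests that define pivotal items and bad events can be made with a factor of two of slack, which changes only the constant 200. The recursion has logarithmic depth and divides only by ratios close to 1, so polynomially many bits suffice. This proves Proposition 1 and Theorem 1. ∎

## 3. Statistical Analysis

An additive guarantee says little about a very small probability. The freedom to choose $\lambda$ in (2) gives a relative guarantee as well.

**Theorem 2.** *Assume (A1)–(A3), and fix $b$ and $\zeta>0$. There is a constant $c>0$ with the following property. Suppose that $F$ has mean $\bar F$ and variance at least $\zeta N$ under $\Pr^*$. Then, for every integer $m\le\bar F+cN$, the probability $\Pr^*(F\ge m)$ can be computed deterministically with relative error $\varepsilon$ in time $(N/\varepsilon)^{O(1)}$. The same holds for $\Pr^*(F\le m)$ when $m\ge\bar F-cN$.*

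For the 0–1 loss, the variance condition says that the accuracy varies over splits on the usual scale $N^{-1/2}$. In this section constants may also depend on $b$ and $\zeta$.

*Proof.* Replacing $F$ by $-F$ exchanges the two tails, so we treat the upper one. Consider the Chernoff bound

$$C(m)=\min\{M(\lambda)e^{-\lambda\cdot(m,n^*)}:\ \|\lambda\|_\infty\le\lambda_*,\ \lambda_1\ge0\}.$$

Proposition 1, applied on a grid of mesh $1/N$, finds a $\lambda$ that attains this minimum within a constant factor. Summing (2) then gives $\Pr(F\ge m,\,n=n^*)$ within $\varepsilon C(m)$ in polynomial time. It remains to prove

$$\Pr(F\ge m,\ n=n^*)\ge N^{-O(1)}C(m). \tag{10}$$

*Step 1: analyticity.* For complex $z$ with $\|z\|_\infty\le\lambda_*$, Lemma 3 writes $M(z)$ as $c_z$ times $N$ analytic ratios, each close to 1. So $\Lambda=\log M$ is analytic there and is $O(N)$. By Cauchy's estimates, its derivatives of order at most three are $O(N)$ on the polydisc of half that radius. In particular, deviations of order $N$ have exponentially small probability.

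*Step 2: the covariance.* The covariance of $n$ is $\Omega(N)$ in every direction. Let $G=F-EF-w\cdot(n-n^*)$ be the residual of the linear regression of $F$ on $n$. Then $w=O(1)$. Put $\nu=EG^2$.

Since $G$ is centered and uncorrelated with $n$, the function $\log Ee^{sG+i\theta\cdot n}$ has first and second $s$-derivatives $O(N|\theta|^2)$ and $\nu+O(N|\theta|)$ at $s=0$. Independence gives $|Ee^{i\theta\cdot n}|\le e^{-\Omega(N|\theta|^2)}$ on $[-\pi,\pi]^{q-1}$. So, for $|\theta|$ below a small constant,

$$|E\,G^2e^{i\theta\cdot n}|\le\big(\nu+O(N|\theta|+N^2|\theta|^4)\big)e^{-\Omega(N|\theta|^2)}.$$

For the remaining $\theta$, truncate all scans at $\sqrt N$ items, which changes this expectation by $e^{-\Omega(\sqrt N)}$. Now $G^2$ is a sum of $O(N^2)$ bounded terms, each involving at most $2\sqrt N$ colors. In each term, the other colors contribute a factor $e^{-\Omega(N)}$.

Fourier inversion in $n$ therefore gives

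$$E[(F-EF)^2\mid n=n^*]=E[G^2\mid n=n^*]=O(\nu+\sqrt N).$$

It follows that $\nu=\Omega(N)$ and $|\bar F-EF|=O(\sqrt N)$. Thus $\Lambda''(0)=\operatorname{Cov}(Y)$ is $\Omega(N)$ in every direction.

*Step 3: a bounded window.* By Step 1, there is a complex ball of constant radius $2r_0$ on which $\Lambda''$ differs from $\Lambda''(0)$ by at most half the least eigenvalue of $\Lambda''(0)$. By strong convexity, every $y$ within a small constant times $N$ of $EY$ equals $\nabla\Lambda(\lambda)$ for some real $\lambda$ with $|\lambda|<r_0$.

Let $\Pr_\lambda$ have density $e^{\lambda\cdot Y}/M(\lambda)$. For $|\theta|\le r_0$, the characteristic function of $Y-y$ under this law is

$$\exp\big(-\tfrac12\theta^{\mathsf T}\Lambda''(\lambda)\theta+O(N|\theta|^3)\big),$$

and its modulus is $e^{-\Omega(N|\theta|^2)}$.

Take a nonzero Schwartz function $\chi_0\ge0$ whose Fourier transform is supported in $|\theta|\le r_0$. For a large constant $r$, the function $\chi(x)=(1-|x|^2/r^2)\chi_0(x)$ has positive integral. Its transform is supported in the same ball, and $\chi\le0$ for $|x|>r$. Fourier inversion and Laplace's method give $E_\lambda\chi(Y-y)=\Omega(N^{-q/2})$. Hence

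$$\Pr{}_\lambda(|Y-y|\le r)=\Omega(N^{-q/2}). \tag{11}$$

*Step 4: restoring the prescribed counts.* Apply (5) to $\mathcal A_\lambda$, with $\kappa=\mu^{19}$, $D=P_x(\ell)$ and $\varphi=\mathbf 1[\tau_x>\ell]$. For $\ell\ge1/a$, Lemmas 2 and 3 give

$$\Pr{}_\lambda(\tau_x>\ell)\le\|\varphi\|_2\,e^{3\kappa\ell}\le e^{-a\ell/4}.$$

So (11) still holds if we also require every scan to have length $O(\log N)$.

A split in this event becomes permissible after $O(1)$ items are recolored. Only scans that read these items can change, so by (1) the score moves by $O(\log N)$. Each resulting split has $N^{O(1)}$ preimages, and each preimage has the same probability as that split up to a constant factor. Thus there is a constant $A$ such that, for $y=(y_1,n^*)$,

$$\Pr(|F-y_1|\le A\log N,\ n=n^*)\ge N^{-O(1)}M(\lambda)e^{-\lambda\cdot y}.$$

Take $y_1=\max(m,EF)+A\log N$, which is allowed when $c$ is small. Convexity gives

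$$\lambda_1(y_1-EF)=\lambda\cdot(\nabla\Lambda(\lambda)-\nabla\Lambda(0))\ge0,$$

so $\lambda_1\ge0$. For $m\ge EF$, this proves (10). For $m<EF$, it follows because $M(\lambda)e^{-\lambda\cdot EY}\ge1\ge C(m)$. ∎

## 4. Hardness Results

The mean over splits has an exact polynomial-time formula. The distribution has none unless all #P problems are tractable. Choosing a smallest training set that classifies the remaining items correctly is known to be NP-hard (Wilfong, 1992). We need a counting reduction of linear size, and obtain it from a moment curve, a device that Cohen-Addad et al. (2018) used for clustering.

**Theorem 3.** *Let $F$ be the number of test errors of 1-nearest-neighbor on distinct rational points of $\mathbb R^4$, with two classes and unstratified training sets of size $4N/5$.*

1. *Computing $\Pr^*(F\ge m)$ exactly is #P-hard.*
2. *Under the randomized exponential time hypothesis, it cannot be computed within additive error $\varepsilon$ in time $\varepsilon^{-o(1)}$ times a polynomial in the input size.*
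3. *Unless NP = RP, it has no fully polynomial relative approximation scheme valid for all datasets and all $m$.*

*Proof.* Take a graph with $p$ vertices and at least one edge. Repeat edges until their number $e$ exceeds $p$. Let

$$u(t)=(\cos t,\ \sin t,\ \cos2t,\ \sin2t).$$

Greedily choose distinct $t_1,\dots,t_p\in(0,\pi/2)$, no three in arithmetic progression, with $\tan(t_i/2)$ a rational of $O(\log p)$ bits. The points $u_i=u(t_i)$ are rational and lie on a sphere about the origin. Since $|u_i-u_j|$ increases with $|t_i-t_j|$, no $u_i$ is equidistant from two others.

For an edge $\{i,j\}$, the function $(1-\cos(t-t_i))(1-\cos(t-t_j))$ equals a constant minus $w_{ij}\cdot u(t)$, for some rational vector $w_{ij}$. So $w_{ij}\cdot u_l$ is maximal exactly at $l=i$ and $l=j$.

The dataset has $N=5(e+p)$ points:

- for each vertex, a blue point $u_i$ and a red *partner* $u_i'=(1+\eta)u_i$;
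- for each edge, a red *query* $s\,w_{ij}$, with distinct scalars $s\in[s_0,2s_0]$;
- a tight, distant cluster of $4e+3p$ red points.

Choose $s_0$ small, and then $\eta$ much smaller; polynomially many bits suffice. A query for $\{i,j\}$ then lists the other queries first, followed by $u_i,u_j$ and then $u_i',u_j'$. Each paired point is nearest to the other member of its pair. Moreover, $u_i$ and $u_i'$ list all other paired points in the same order, with $u_j$ just before $u_j'$.

We count the splits in which all $e+p$ test items are misclassified.

The distant cluster is larger than the test set, so any test item in it would be classified correctly. It must therefore lie entirely in the training set. Since $e+p>2p$, some query is tested. That query would be classified correctly if any query were in the training set, so all queries are tested.

Exactly $p$ of the paired points are then tested. If both members of a pair were tested, they would receive the same prediction, and one of them would be correct. So exactly one member of each pair is tested, and the other member misclassifies it.

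Finally, a query for $\{i,j\}$ is misclassified iff $u_i$ or $u_j$ is in the training set. The splits being counted thus correspond bijectively to the independent sets $\{i:u_i\text{ is tested}\}$, and

$$\Pr{}^*(F\ge N/5)=\frac{\text{number of independent sets}}{\binom N{N/5}}.$$

Counting independent sets is #P-hard (Provan & Ball, 1983), which gives the first claim. Under the randomized exponential time hypothesis, it cannot be done in time subexponential in the number of edges (Dell et al., 2014). Here $N$ is linear in the size of the graph, and accuracy $\varepsilon=2^{-N-2}$ determines the count, which gives the second claim. The count has no fully polynomial approximation scheme unless NP = RP (Dyer et al., 2002), which gives the third. ∎

## 5. Conclusion

In fixed dimension, with a fixed number of neighbors and balanced splits, complete cross-validation extends from the mean accuracy to its entire distribution, provided that an arbitrarily small error is allowed. Exact computation of the distribution is #P-hard. The algorithm covers k-fold partitions and differences between classifiers. When losses are bounded and the variance is of order $N$, it reaches exponentially small tail probabilities.

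These results describe variation over splits of a fixed dataset, and not variation between datasets. The exponents in our proofs are also far too large for direct use. Several questions remain:

- Reducing the running time to a small power of $N$.
- Removing the covering assumption, so that any similarity measure is allowed.
- Treating many small strata or folds, as in face recognition with a few images per person.
- Locating the deviation at which relative approximation of the tail becomes hard.

## References

Alon, N. (1991). A parallel algorithmic version of the local lemma. *Random Structures and Algorithms, 2*, 367–378.

Barvinok, A. (2016). *Combinatorics and complexity of partition functions*. Springer.

Celisse, A., & Mary-Huard, T. (2018). Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. *Journal of Machine Learning Research, 19*, 1–54.

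Chatterjee, S. (2008). A new method of normal approximation. *Annals of Probability, 36*, 1584–1610.

Cohen-Addad, V., de Mesmay, A., Rotenberg, E., & Roytman, A. (2018). The bane of low-dimensionality clustering. *Proceedings of SODA*.

De, A., & Servedio, R. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proceedings of STOC*.

Dell, H., Husfeldt, T., Marx, D., Taslaman, N., & Wahlén, M. (2014). Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms, 10*(4).

Dobrushin, R. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *AMS Translations, Series 2, 177*, 59–81.

Dyer, M., Frieze, A., & Jerrum, M. (2002). On counting independent sets in sparse graphs. *SIAM Journal on Computing, 31*, 1527–1541.

Gopalan, P., Kane, D., & Meka, R. (2018). Pseudorandomness via the discrete Fourier transform. *SIAM Journal on Computing, 47*, 2451–2487.

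Jain, V., Perkins, W., Sah, A., & Sawhney, M. (2022). Approximate counting and sampling via local central limit theorems. *Proceedings of STOC*.

Jia, R., et al. (2019). Efficient task-specific data valuation for nearest neighbor algorithms. *Proceedings of the VLDB Endowment, 12*, 1610–1623.

Moitra, A. (2019). Approximate counting, the Lovász local lemma, and inference in graphical models. *Journal of the ACM, 66*(2).

Moser, R., & Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *Journal of the ACM, 57*(2).

Mullin, M., & Sukthankar, R. (2000). Complete cross-validation for nearest neighbor classifiers. *Proceedings of ICML* (pp. 639–646).

Provan, J., & Ball, M. (1983). The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing, 12*, 777–788.

Schilling, M. (1986). Multivariate two-sample tests based on nearest neighbors. *Journal of the American Statistical Association, 81*, 799–806.

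Steele, B. (2009). Exact bootstrap k-nearest neighbor learners. *Machine Learning, 74*, 235–255.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of STOC*.

Wilfong, G. (1992). Nearest neighbor problems. *International Journal of Computational Geometry and Applications, 2*, 383–416.

Zhang, G., Oettershagen, L., Wang, L., & Gionis, A. (2026). Efficient Banzhaf-based data valuation for k-nearest neighbors classification. arXiv:2605.21033.
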